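# Margin, Not Entropy: Sharp Rates for Multiclass Uncertainty Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uncertainty sampling requests the label of the candidate on which the current model is least sure. With $K\ge3$ classes, the usual measures of uncertainty (entropy, least confidence and margin) select different points, and it has been an open question how fast each rule learns and which should be used. We answer this question for well-specified multinomial logistic regression, refitted after each label. Suppose each of $T$ queries is the most uncertain of $m$ fresh candidates. Averaged over any ball of nondegenerate parameters, the excess risk of entropy and least-confidence sampling is of exact order $1/(Tm^{-2/(K-1)}+\log T)$. Thus, more unlabeled data makes these rules worse, and with unlimited candidates they need $e^{\Omega(1/\varepsilon)}$ labels to reach risk $\varepsilon$. In contrast, margin sampling attains the optimal rate $1/T$ for every nondegenerate parameter, uniformly in $m$, without a warm start or forced exploration. The results hold for both zero-one and logarithmic loss.

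## 1. Introduction

In applications such as document classification and medical imaging, unlabeled examples are plentiful and labels are expensive. A widely used way to choose what to label is *uncertainty sampling* (Lewis and Gale 1994): fit a probabilistic model, query the candidate about which it is most uncertain, and refit.

To run this method one must choose a measure of uncertainty. Let $p_{(1)}\ge p_{(2)}\ge\cdots$ be the predicted class probabilities. *Entropy sampling* maximizes the entropy of $p$, *least-confidence sampling* minimizes $p_{(1)}$, and *margin sampling* minimizes $p_{(1)}-p_{(2)}$. The three rules coincide for two classes and differ for three or more.

The choice among them has rested on experiments and intuition. Settles (2009) reports mixed evidence, and suggests that entropy suits the logarithmic loss while the other two suit classification error. Raj and Bach (2022) point out that there is no consensus on the uncertainty function and little understanding of convergence, especially with many classes. To our knowledge, no convergence rate was known for any of the three greedy rules when $K\ge3$.

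We show that the choice can change the label complexity exponentially, even when the model is correct and the covariates are uniform on the sphere. Margin sampling is rate optimal for both losses. Entropy and least-confidence sampling can be exponentially worse than *random* sampling for both.

The reason is geometric. Let $W^*x$ be the true logits. Entropy and least confidence seek points at which all $K$ classes tie, and an accurate learner quickly steers them toward the kernel of $W^*$. On that kernel, $W^*$ cannot be distinguished from $AW^*$ for any linear map $A$ of the logit space. With two classes, a map $A$ near the identity is a positive scalar and leaves the classifier unchanged. With three or more, it moves the decision boundaries. Margin sampling seeks points at which only the top two classes tie. These points span the whole space, so they identify every parameter.

### 1.1. Related Literature

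**Empirical comparisons.** Margin sampling is due to Scheffer et al. (2001). Schein and Ungar (2007) and Joshi et al. (2009) found it more reliable than entropy on multiclass problems, and Bahri et al. (2022) found it hard to beat on tabular data. Our results give one mechanism for such differences.

**Theory of uncertainty sampling.** The closest results concern two classes or modified rules. Mussmann and Liang (2018a) analyze a two-stage variant for binary logistic regression. Mussmann and Liang (2018b) interpret the sequential binary rule as preconditioned stochastic gradient descent on the zero-one loss, without a convergence rate. Raj and Bach (2022) treat binary and multiclass problems using randomized queries and stochastic gradient updates. For separable data they obtain error $O(1/n)$, where $n$ counts unlabeled examples. Liu and Li (2023) study randomized rules through an equivalent loss. Agarwal (2013) and Chaudhuri et al. (2015) obtain guarantees for different algorithms, based on confidence widths or optimal designs.

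Known failures of uncertainty sampling arise from misleading clusters (Dasgupta 2011), or from having fewer labels than dimensions (Tifrea et al. 2023). Neither is present in our setting.

**Information in greedy designs.** Several of our techniques come from other sequential problems. Lai and Robbins (1979, 1981) showed that a design converging efficiently to the root of a regression function collects only logarithmic information about its slope. Liu (2026) proves a logarithmic information bound for self-tuning regulators. The principle that low regret limits information underlies lower bounds in pricing (Keskin and Zeevi 2014) and control (Simchowitz and Foster 2020). Our upper bounds pass through the conditional second-moment matrix of the greedily selected covariates, as does the covariate diversity analysis of Bastani et al. (2021). That matrix can be nearly singular here, so we must also control how often this happens.

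### 1.2. Main Contributions and Organization of the Paper

In §2 we define two families of rules. *Central* scores include entropy, least confidence and the Gini index. *Gap* scores include the margin and the ratio of the top two probabilities.

In §3 we determine the risk of every central score, up to constants, for all label budgets and candidate counts (Theorem 1). We extend the lower bound to a fixed pool, and to every continuous uncertainty measure that peaks only at the uniform distribution (Proposition 1). In §4 we prove that gap scores attain the optimal rate for every candidate count (Theorem 2). Routine proofs are in the appendices.

## 2. Problem Formulation

There are $K\ge3$ classes and covariates in $\mathbb R^d$, with $d\ge K$. Put $k=K-1$ and $V=\{z\in\mathbb R^K:\sum_jz_j=0\}$. Let $\Lambda(z)=\log\sum_je^{z_j}$, and let $p=\nabla\Lambda$ be the softmax map. A *parameter* is a $K\times d$ matrix $W$ whose rows $w_1,\dots,w_K$ sum to zero, so that $Wx\in V$. When $x$ is queried, its label is drawn from $p(W^*x)$ using fresh randomness, where $W^*$ is unknown.

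Let $X\sim P_X$ be a test point. The excess zero-one risk of a classifier $f$ and the excess logarithmic risk of a probabilistic predictor $q$ are
$$\mathbb E\big[\max_jp_j(W^*X)-p_{f(X)}(W^*X)\big]\qquad\text{and}\qquad \mathbb E\,\mathrm{KL}\big(p(W^*X)\,\|\,q(X)\big).$$
We write $\mathcal R_{W^*}$ for either one, since all our results hold for both. A parameter $W$ predicts by $\arg\max_j(Wx)_j$ or by $p(Wx)$, respectively.

**Additional notation.** We use $|\cdot|$ for the Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$, and $e_1,\dots,e_K$ is the standard basis of $\mathbb R^K$.

### 2.1. Assumptions

**Assumption 1 (Covariates).** $P_X$ has a density in $[1/\kappa,\kappa]$ with respect to the uniform distribution on the unit sphere.

**Assumption 2 (Parameter Set).** Let $\mathcal W=\{W:|W|\le B\}$, with $B\ge1$. The true parameter lies in $\mathcal W_\gamma=\{W\in\mathcal W:\sigma_k(W)\ge\gamma\}$ for some $\gamma>0$.

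Almost every parameter in $\mathcal W$ has rank $k$, and the algorithm does not use $\gamma$. For $i\ne j$, we have $|w_i-w_j|\ge\sqrt2\,\sigma_k(W)$.

The matrix $\nabla^2\Lambda(z)$ is the covariance of $e_y$ under $y\sim p(z)$, so $\nabla^2\Lambda\preceq I$ everywhere. If $|z|\le B$, then $p_j(z)\ge\mu:=e^{-2B}/K$ for all $j$, and hence $\nabla^2\Lambda(z)\succeq\mu I$ on $V$. Consequently, for $z,z'\in V$ of norm at most $B$,
$$\tfrac\mu2|z-z'|^2\le \mathrm{KL}(p(z)\|p(z'))\le\tfrac12|z-z'|^2,\qquad \mu|z-z'|\le|p(z)-p(z')|\le|z-z'|.\tag{1}$$
Since $p_i/p_j=e^{z_i-z_j}$, we also have
$$\mu(z_i-z_j)\le p_i(z)-p_j(z)\le z_i-z_j\qquad\text{whenever }z_i\ge z_j.\tag{2}$$

### 2.2. Scores and Examples

A *score* is a measurable function $s$ of the logits, with small values indicating uncertainty. We identify scores that differ by a strictly increasing transformation. Let $g(z)=z_{(1)}-z_{(2)}$ be the gap between the two largest logits.

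**Definition 1.** Fix $L\ge1$. A score is *central* if $|z|/L\le s(z)\le L|z|$ on $\{z\in V:|z|\le B\}$. It is a *gap score* if $g(z)/L\le s(z)\le Lg(z)$ on that set.

1. **Entropy.** The entropy of $p(z)$ is $\log K-\mathrm{KL}(p(z)\|p(0))$. The square root of this divergence is central by (1).
2. **Least confidence and Gini index.** These correspond to $p_{(1)}(z)-1/K$ and $|p(z)-p(0)|$. Every $v\in V$ satisfies $|v|/(2K)\le\max_jv_j\le|v|$, so both are central by (1).
3. **Margin and ratio.** The margin $p_{(1)}-p_{(2)}$ is a gap score by (2), and $\log(p_{(1)}/p_{(2)})=g$.

### 2.3. Algorithm and Basic Estimates

We draw a new set of candidates in each round, similarly to the mini-pool formulation of Mussmann and Liang (2018b). The case $m=1$ is random sampling.

> **Algorithm 1: Uncertainty Sampling.** Inputs: score $s$, candidate count $m$, and $\lambda>0$. For $t=1,2,\dots$:
> 1. Let $W_t$ minimize $F_t(W)=\frac\lambda2|W|^2+\sum_{l<t}\ell_l(W)$ over $\mathcal W$, where $\ell_l(W)=-\log p_{y_l}(Wx_l)$.
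> 2. Draw $m$ independent candidates from $P_X$.
> 3. Let $x_t$ be a candidate minimizing $s(W_tx)$, with ties broken at random, and observe its label $y_t$.

Let $R_T(W^*)=\mathbb E\,\mathcal R_{W^*}(W_{T+1})$. Fix any ball $\mathcal O\subset\mathcal W_\gamma$ of positive radius in the parameter space, and let $\bar R_T$ be the average of $R_T$ over $\mathcal O$.

Throughout, $T\ge2$. The positive constants $c,C$ may change from line to line. They depend only on $d,K,\kappa,B,\gamma,\lambda,L$ and, in statements about averages, on $\mathcal O$. They never depend on $T$ or $m$.

Let $Q_W$ be the law of the query when the current fit is $W$. Its second-moment matrix and the prediction error on it are
$$\Sigma(W)=\mathbb E_{Q_W}[xx^\top],\qquad \phi(W)=\mathbb E_{Q_W}|(W-W^*)x|^2 .$$
The density of $Q_W$ with respect to $P_X$ is at least $m\,P_X[s(WX)>s(Wx)]^{m-1}$. Therefore
$$\frac{dQ_W}{dP_X}(x)\ge\frac m2\qquad\text{whenever}\qquad P_X[s(WX)\le s(Wx)]\le\frac1{2m}.\tag{3}$$

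We use three basic estimates, proved in Appendices A and B. The first concerns only $P_X$.

**Lemma 1.** Let $v_1,\dots,v_d$ be orthonormal, and let $h_1,\dots,h_d\in(0,1]$ with $h_d=1$. Put $H=\prod_jh_j$ and $A=\{x:|\langle v_j,x\rangle|\le h_j\text{ for all }j\}$. Then
$$cH\le P_X(A)\le CH,\qquad \mathbb E[XX^\top\mathbb 1_A]\succeq cH\sum_jh_j^2v_jv_j^\top .$$
In particular, $P_X[|\langle u,X\rangle|\le h]\le Ch$ for all unit $u$ and all $h>0$.

The next two hold for *any* adaptive choice of unit vectors $x_t$, with $W_t$ fitted as in step 1. Let $\phi_t$ and $\Sigma_t$ be the conditional expectations of $|(W_t-W^*)x_t|^2$ and $x_tx_t^\top$, given the history before round $t$. Under Algorithm 1 they equal $\phi(W_t)$ and $\Sigma(W_t)$. Let $\hat G=\sum_{t\le T}x_tx_t^\top$.

**Lemma 2.** We have $\sum_{t\le T}\mathbb E\phi_t\le C\log T$. Moreover, with probability at least $1-2/T$,
$$\sum_{t\le T}\phi_t\le C\log T\qquad\text{and}\qquad \hat G\succeq\frac12\sum_{t\le T}\Sigma_t-(C\log T)I .$$

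**Lemma 3.** For any deterministic symmetric matrix $\Gamma\succeq\omega I$ with $\omega>0$,
$$R_T(W^*)\le\frac C\omega\Big(\sum_{t\le T}\mathbb E\,x_t^\top\Gamma^{-1}x_t+\frac1\omega\Big)+C\,\mathbb P[\hat G\not\succeq\Gamma].$$

## 3. Entropy and Least-Confidence Sampling

**Notation.** Put $\rho=m^{-1/k}$, and define the *effective number of labels*
$$n_{\mathrm{eff}}=T\rho^2+\log T=Tm^{-2/(K-1)}+\log T .$$

### 3.1. Performance of Central Scores

**Theorem 1.** Under Assumptions 1–2, Algorithm 1 with a central score satisfies, for all $m\ge1$ and $T\ge2$,
$$\frac c{n_{\mathrm{eff}}}\le\bar R_T\le\frac C{n_{\mathrm{eff}}}.$$
The lower bound still holds if $W_{T+1}$ is replaced by any predictor computed from the collected data.

For fixed $m$ and large $T$, a central score therefore loses a factor of order $m^{2/(K-1)}$ relative to random sampling. With three classes, the loss is linear in the number of candidates. If $\bar R_T\le\varepsilon$, one of the two terms of $n_{\mathrm{eff}}$ must be of order at least $1/\varepsilon$, which gives the following.

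**Corollary 1.** With a central score, $\bar R_T\le\varepsilon$ requires $T\ge\min\{c\,m^{2/(K-1)}/\varepsilon,\ e^{c/\varepsilon}\}$.

### 3.2. Proof of the Lower Bound

**Proof strategy.** The fitted logits are small at each query because of the way it is selected. The fit predicts well on its own queries, so the true logits are small there too. We first show that small true logits make learning slow for any method.

**Lemma 4.** Consider any sampling rule, and suppose $\sum_{t\le T}\mathbb E_W|Wx_t|^2\le J$ whenever the true parameter is $W\in\mathcal O$. Then any predictor computed from the data has average risk at least $c/(1+J)$ over $\mathcal O$.

*Proof.* Define $D:V\to V$ by $Dz=\frac12(z_1-z_3)(e_2-e_1)$, so that $\|D\|\le1$. This is where we use $K\ge3$. Let $\mathcal O'$ be the ball concentric with $\mathcal O$ of half its radius. For $W\in\mathcal O'$, put
$$W'=(I+\delta D)W,\qquad\delta=c_0/\sqrt{1+J},$$
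where $c_0\le1/2$ is small enough that $W'\in\mathcal O$.

*The two parameters are hard to distinguish.* Only the conditional laws of the labels depend on the parameter. By the chain rule and (1), the divergence between the laws of the data under $W$ and $W'$ is at most
$$\tfrac12\delta^2\sum_t\mathbb E_W|DWx_t|^2\le\tfrac12\delta^2J\le\tfrac18 .$$
By Pinsker's inequality, their total variation distance is at most $1/4$.

*No predictor is good for both.* The projection of the uniform distribution on the sphere onto the row space of $W$ has density proportional to $(1-|y|^2)^{(d-k-2)/2}$. The matrix $W$ maps this space onto $V$ with singular values in $[\gamma,B]$. Hence $z=WX$ has density at least $c$ on $\{z\in V:|z|\le\gamma/2\}$.

Use the coordinates $u_j=z_1-z_j$, $j\ge2$, and put $a=\gamma/(4\sqrt K)$. The region
$$u_2\in[\delta a/3,\,2\delta a/3],\qquad u_j\in[a,2a]\quad(j\ge3)$$
lies in that ball and has probability at least $c\delta$. In this region, class 1 leads every other class by at least $\delta a/3$ under $W$. For $z'=W'X$, however,
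$$z_2'-z_1'=\delta u_3-u_2\ge\delta a/3,\qquad z_2'-z_j'\ge u_j-u_2\ge\delta a/3\quad(j\ge3).$$
So class 2 leads under $W'$. By (2), every classifier satisfies $\mathcal R_W+\mathcal R_{W'}\ge c\delta^2$.

For logarithmic loss, Pinsker's inequality and (1) give the same conclusion:
$$\mathcal R_W+\mathcal R_{W'}\ge\tfrac14\mathbb E|p(z)-p(z')|^2\ge\tfrac18\mu^2\delta^2\,\mathbb Eu_3^2\ge c\delta^2 .$$

Integrating against the minimum of the two data laws shows that the expected risks at $W$ and $W'$ sum to at least $c\delta^2$. Finally, integrate over $W\in\mathcal O'$. The map $W\mapsto W'$ is linear and injective, with Jacobian at least $2^{-kd}$. Both integrals are therefore bounded by a constant times the average risk over $\mathcal O$. ∎

**Lemma 5.** With a central score, $\sum_{t\le T}\mathbb E|W^*x_t|^2\le Cn_{\mathrm{eff}}$.

*Proof.* Given $W\in\mathcal W$, choose an orthogonal projection $\Pi$ of rank $k$ with $W=W\Pi$. By Lemma 1, $P_X[|\Pi X|\le h]\ge ch^k$ for $h\le1$. If $x$ is selected from $X_1,\dots,X_m$, then $|Wx|\le L^2B\min_j|\Pi X_j|$. Hence
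$$\mathbb E_{Q_W}|Wx|^2\le L^4B^2\int_0^12h\,e^{-cmh^k}\,dh\le C\rho^2 .$$
Now sum the inequality
$$|W^*x_t|^2\le2|W_tx_t|^2+2|(W_t-W^*)x_t|^2\tag{4}$$
over $t$, take expectations, and apply Lemma 2. ∎

Lemmas 4 and 5 prove the lower bound of Theorem 1.

**Remark 1.** A warm start does not repair the rate. If the first $n_0$ queries are chosen in any other way, they add at most $B^2n_0$ to the sum in Lemma 5. The average risk is then at least $c/(n_0+n_{\mathrm{eff}})$.

### 3.3. Proof of the Upper Bound

**Proof strategy.** Let $\Pi_*$ be the orthogonal projection onto $\ker W^*$. We show that $\hat G$ is of order at least $T$ on this kernel and at least $n_{\mathrm{eff}}$ on its complement. The term $T\rho^2$ comes from the scatter of the queries around the fitted kernel (Lemma 6). The term $\log T$ arises because no learner can locate the true kernel too quickly (Lemma 7).

**Lemma 6.** With a central score, every $W\in\mathcal W$ satisfies
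$$\Sigma(W)+C\phi(W)I\succeq c\,(\rho^2I+\Pi_*).$$

*Proof.* If $W=0$, then $Q_W=P_X$ and $\Sigma(W)\succeq cI$. Otherwise, let $v_1,\dots,v_d$ be right singular vectors of $W$. For $h>0$, put $h_j=\min\{1,h/\sigma_j(W)\}$, with $h_j=1$ when $Wv_j=0$. By continuity we can choose $h$ so that $\prod_jh_j=c_0/m$, where $c_0$ is a small constant.

Let $A$ be the corresponding box in Lemma 1. For $x\in A$ we have $|Wx|\le\sqrt k\,h$. So $s(WX)\le s(Wx)$ implies $|\langle v_j,X\rangle|\le L^2\sqrt k\,h_j$ for every $j$. By Lemma 1, this event has probability at most $Cc_0/m$, which is at most $1/(2m)$ for small $c_0$. Thus (3) applies on $A$, and Lemma 1 gives
$$\Sigma(W)\succeq c\sum_jh_j^2v_jv_j^\top .\tag{5}$$

*The term $\Pi_*$.* Let $\Pi$ project onto the span of $v_{k+1},\dots,v_d$. Then $W\Pi=0$ and $\Sigma(W)\succeq c\Pi$, so
$$\phi(W)\ge c\|W^*\Pi\|^2\ge c\gamma^2\|(I-\Pi_*)\Pi\|^2=c\gamma^2\|\Pi-\Pi_*\|^2 .$$
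The equality holds because the two projections have the same rank. It follows that
$$\Pi_*\preceq2\Pi+2\|\Pi-\Pi_*\|^2I\preceq C\big(\Sigma(W)+\phi(W)I\big).$$

*The term $\rho^2I$.* Since $h_1\le\dots\le h_k$ and their product is $c_0/m$, we have $h_k\ge c\rho$. If $\sigma_k(W)\ge\gamma/2$, then $h_1\ge h_k\gamma/(2B)$, and (5) gives $\Sigma(W)\succeq c\rho^2I$.

Suppose instead that $\sigma_k(W)<\gamma/2$. The span of $v_k,\dots,v_d$ has dimension $d-k+1$, so it contains a unit vector $v$ in the row space of $W^*$. Then $|(W-W^*)v|\ge\gamma/2$, and (5) gives $\Sigma(W)\succeq ch_k^2vv^\top$. Hence $\phi(W)\ge c\rho^2$. In both cases, $\rho^2I\preceq C(\Sigma(W)+\phi(W)I)$. ∎

The next lemma uses a change of measure in the style of Rissanen (1984).

**Lemma 7.** For any sampling rule on the unit sphere, any unit $a\in V$ and any $n\ge2$,
$$\int_{\mathcal W}\mathbb P_W\Big[\sum_{t\le n}\langle a,Wx_t\rangle^2\le\tfrac14\log n\Big]\,dW\le Cn^{-1/10}.$$

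*Proof.* Decompose $W$ orthogonally as $W^\circ+a\theta^\top$, where $\theta=W^\top a$. The event in question is
$$E_\theta=\Big\{\sum_{t\le n}\langle\theta,x_t\rangle^2\le\tfrac14\log n\Big\}.$$
Let $Z$ be the likelihood ratio of $W$ to $W^\circ$ for the first $n$ rounds. For any logits $z,z^\circ$,
$$\sum_y\frac{p_y(z)^2}{p_y(z^\circ)}=e^{\Lambda(2z-z^\circ)-2\Lambda(z)+\Lambda(z^\circ)}\le e^{|z-z^\circ|^2}.$$
Successive conditioning gives $\mathbb E_{W^\circ}[Z^2\exp(-\sum_{t\le n}\langle\theta,x_t\rangle^2)]\le1$. By Cauchy–Schwarz,
$$\mathbb P_W(E_\theta)=\mathbb E_{W^\circ}[Z\mathbb 1_{E_\theta}]\le n^{1/8}\,\mathbb P_{W^\circ}(E_\theta)^{1/2}.$$

The law $\mathbb P_{W^\circ}$ does not depend on $\theta$. For every realization, $\sum_{t\le n}x_tx_t^\top$ has an eigenvalue of at least $n/d$. The vectors $\theta$ for which $E_\theta$ holds therefore lie in a slab of width $C\sqrt{\log n/n}$. Fubini's theorem gives
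$$\int_{\mathcal W}\mathbb P_{W^\circ}(E_\theta)\,dW\le C\sqrt{\log n/n}.$$
A second application of Cauchy–Schwarz bounds the integral in the lemma by $Cn^{1/8}(\log n/n)^{1/4}\le Cn^{-1/10}$. ∎

*Proof of the upper bound in Theorem 1.* The risk is bounded and $n_{\mathrm{eff}}\le2T$, so we may assume that $T$ exceeds a large constant. By Lemmas 2 and 6, with probability at least $1-2/T$,
$$\hat G\succeq c_1T(\rho^2I+\Pi_*)-(C_1\log T)I .\tag{6}$$
Let $\Gamma=c_2(n_{\mathrm{eff}}I+T\Pi_*)$, with $c_2$ small. We claim that $\mathbb P[\hat G\not\succeq\Gamma]\le C/n_{\mathrm{eff}}$ on average over $\mathcal O$.

**Case 1: $T\rho^2\ge(2C_1/c_1)\log T$.** The claim follows directly from (6), for every $W^*$.

**Case 2: $T\rho^2<(2C_1/c_1)\log T$.** Now $n_{\mathrm{eff}}\le C\log T$. By Lemma 5 and Markov's inequality, $\sum_{t\le T}|W^*x_t|^2\le\log^2T$ except with probability $C/\log T$.

Apply Lemma 7 with $n=\lceil\sqrt T\rceil$ to each point of a $1/(32\log T)$-net of the unit sphere of $V$. The net has at most $(C\log T)^k$ points, so the total average failure probability is at most $C/\log T$. On the remaining event, $\sum_{t\le n}\langle a,W^*x_t\rangle^2\ge\frac18\log T$ at every net point $a$. Moving to an arbitrary unit vector changes this sum by at most $\frac1{16}\log T$. Hence
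$$\sum_{t\le n}\langle a,W^*x_t\rangle^2\ge\frac{|a|^2}{16}\log T\qquad\text{for all }a\in V .$$

Write $v=v'+v''$ with $v''=\Pi_*v$. Then $v'=W^{*\top}a$ for some $a\in V$ with $|a|\ge|v'|/B$. Therefore
$$v^\top\hat Gv\ge\sum_{t\le n}\Big(\tfrac12\langle v',x_t\rangle^2-|v''|^2\Big)\ge\frac{\log T}{32B^2}|v'|^2-n|v''|^2 .$$
On the other hand, (6) gives
$$v^\top\hat Gv\ge-C_1(\log T)|v'|^2+(c_1T-C_1\log T)|v''|^2 .$$
Take a convex combination, with a small constant weight on the second inequality. Since $n=o(T)$, we obtain $v^\top\hat Gv\ge c(\log T)|v'|^2+cT|v''|^2$. This proves the claim.

Finally,
$$x^\top\Gamma^{-1}x\le C\Big(\frac1T+\frac{|W^*x|^2}{\gamma^2n_{\mathrm{eff}}}\Big),$$
so Lemma 5 gives $\sum_t\mathbb E\,x_t^\top\Gamma^{-1}x_t\le C$. Lemma 3 with $\omega=c_2n_{\mathrm{eff}}$ completes the proof. ∎

### 3.4. Other Scores and Fixed Pools

The lower bound is not specific to central scores or to fresh candidates. The following is proved in Appendix C.

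**Proposition 1.** The following bounds hold for any final predictor.

(a) Let $s$ be continuous, with $s(z)>s(0)$ for all $z\ne0$. For every $T$ and all sufficiently large $m$, we have $\bar R_T\ge c/\log T$.

(b) Draw one pool of $N\ge T$ independent points from $P_X$. In each round, query the unlabeled point of the pool that minimizes a central score. Then, with $c$ independent of $N$,
$$\bar R_T\ge\frac{c}{T(T/N)^{2/(K-1)}+\log T}.$$

Part (a) covers the maximization of any strictly concave symmetric function of the class probabilities, since such a function peaks only at the uniform distribution.

## 4. Margin Sampling

### 4.1. Performance of Gap Scores

**Theorem 2.** Under Assumptions 1–2, Algorithm 1 with a gap score satisfies
$$R_T(W^*)\le C/T$$
for every $W^*\in\mathcal W_\gamma$, every $m\ge1$ and every $T\ge2$.

Lemma 4 with $J=B^2T$ shows that every sampling rule has average risk at least $c/T$. Margin sampling is therefore rate optimal. It needs $O(1/\varepsilon)$ labels for all $m$, whereas central scores need $e^{\Omega(1/\varepsilon)}$ when $m$ is large.

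### 4.2. Proof of Theorem 2

**Notation.** Let $\eta(W)=\min_{i\ne j}|w_i-w_j|$.

**Proof strategy.** The queries of a nondegenerate fit spread over its decision boundaries and excite every direction. The difficulty is that a fit may nearly merge two classes. Their common boundary can then attract almost all queries, and the fit may predict well there while being wrong elsewhere. We show that a wrong fit still has prediction error at least $c\,\eta(W)$. We then show that $\eta(W_t)$ is rarely small. Since the total prediction error is logarithmic, most fits must be close to $W^*$.

We begin by finding many points near the decision boundary.

**Lemma 8.** Let $W\in\mathcal W$, and let $u\perp v$ be unit vectors with $Wu\neq0$. Put $b=\|W(I-uu^\top)\|$, and suppose that $b\le\beta|Wu|$. Let $M=3\sqrt K\beta+2$. For every $h\in(0,1]$,
$$P_X\Big[g(WX)\le h,\quad |WX|\le8\sqrt K\,b+h,\quad\langle v,X\rangle\ge\frac1{2M}\Big]\ge\frac{c\,h}{M^d}.$$

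*Proof.* Fix $\xi\perp u$ with $|\xi|\le1$ and $\langle v,\xi\rangle\ge1/2$, and consider the line $\xi+\theta u$. Put $z=Wu$. Since $z\in V$, we have $\max_jz_j-\min_jz_j\ge|z|/\sqrt K$.

Suppose one class has the largest logit at both $\xi+\theta u$ and $\xi-\theta u$, where $\theta>0$. Compare it with $\arg\max_jz_j$ at the first point and with $\arg\min_jz_j$ at the second. Adding the two inequalities gives
$$\theta\big(\max_jz_j-\min_jz_j\big)\le2\sqrt2\,|W\xi|\le3b .$$
Thus, whenever $\theta>3\sqrt K\,b/|z|$, the top class changes between these two points. By continuity, there is a $\theta_*$ with $|\theta_*|\le3\sqrt K\,b/|z|$ such that $x_*=\xi+\theta_*u$ satisfies $g(Wx_*)=0$. This point also satisfies $|Wx_*|\le4\sqrt K\,b$.

The function $g$ is 2-Lipschitz. So for $|\theta-\theta_*|\le h/(4B)$, the point $y=\xi+\theta u$ satisfies
$$g(Wy)\le h/2,\qquad|Wy|\le4\sqrt K\,b+h/4,\qquad\langle v,y\rangle\ge1/2,\qquad1/2\le|y|\le M .$$
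By Fubini's theorem, the set of $y$ with these four properties has volume at least $ch$. For each such $y$, the point $y/|y|$ lies in the event of the lemma. The cone over that event therefore has volume at least $ch$ inside the ball of radius $M$. Assumption 1 gives the result. ∎

**Lemma 9.** With a gap score, the following hold for all $W\in\mathcal W$ and $m\ge1$.

(a) If $|W-W^*|\le\gamma/2$, then $\Sigma(W)\succeq cI$.

(b) If $|W-W^*|>\gamma/2$, then $\phi(W)\ge c\,\eta(W)$.

*Proof.* In case (a), $\sigma_2(W)\ge\sigma_k(W)\ge\gamma/2$ and $\eta(W)\ge\gamma/\sqrt2$. In case (b), we may assume $\eta(W)>0$. Write $\eta=\eta(W)$, and put
$$M_1=3\sqrt K+2,\qquad a=\frac{\gamma}{64\sqrt K\,M_1},\qquad h=\frac{c_0\eta}m .$$
If $g(Wx)\le h$, then Lemma 1 gives
$$P_X[s(WX)\le s(Wx)]\le\sum_{i<j}P_X\big[|\langle w_i-w_j,X\rangle|\le L^2h\big]\le Cc_0/m .$$
Since $\eta\le2B$, we can choose $c_0$ so that this probability is at most $1/(2m)$ and $h\le\min\{1,\gamma/(8M_1)\}$. By (3), the event of Lemma 8 then has $Q_W$-probability at least $c\eta/M^d$.

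**Case 1: $\sigma_2(W)\ge a$.** For every unit $v$, there is a unit $u\perp v$ with $|Wu|\ge a$. Lemma 8 with $\beta=B/a$ gives $v^\top\Sigma(W)v\ge c\eta$. Hence $\Sigma(W)\succeq c\eta I$ and $\phi(W)\ge c\eta|W-W^*|^2$. This proves (a), and it proves (b) in this case.

**Case 2: $\sigma_2(W)<a$.** Let $u$ be a top right singular vector of $W$. Then $b=\sigma_2(W)$, and we may take $\beta=1$ and $M=M_1$.

Let $\Pi$ project $\mathbb R^K$ onto the orthogonal complement of $W^*u$. The matrix $W^*-\Pi W^*$ has rank at most one, so $\|\Pi W^*\|\ge\sigma_2(W^*)\ge\gamma$. Let $v$ be a top right singular vector of $\Pi W^*$. It is orthogonal to $u$ because $\Pi W^*u=0$. On the event of Lemma 8,
$$|W^*x|\ge|\Pi W^*x|\ge\gamma\langle v,x\rangle\ge\frac\gamma{2M_1},\qquad|Wx|\le8\sqrt K\,a+h\le\frac\gamma{4M_1}.$$
Therefore $\phi(W)\ge c\eta$. ∎

It remains to show that the fit rarely merges two classes. This holds regardless of how the queries are chosen.

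**Lemma 10.** With probability at least $1-C/T$, we have $\eta(W_t)\ge cT^{-4/5}$ in all but $CT^{4/5}$ of the rounds $t\le T$.

*Proof.* Fix $i\ne j$, and put
$$\zeta_t=\mathbb 1\{y_t=i\}-\mathbb 1\{y_t=j\},\qquad S_t=\sum_{l<t}\zeta_lx_l .$$

*Step 1: nearly equal rows force $S_t$ to be small.* The optimality condition for $W_t$ is
$$\sum_{l<t}\big(e_{y_l}-p(W_tx_l)\big)x_l^\top=\nu_tW_t,\qquad\nu_t\ge\lambda .$$
If $|W_t|<B$, then $\nu_t=\lambda$. Otherwise, taking norms gives $\nu_t\le\sqrt2\,t/B$. Subtracting row $j$ from row $i$ and using (2), we get
$$|S_t|\le(t+\nu_t)|w_{t,i}-w_{t,j}|\le CT\,|w_{t,i}-w_{t,j}| .\tag{7}$$

*Step 2: if $S_t$ is small, its past drift was small.* Let $a_t=\langle w_i^*-w_j^*,x_t\rangle$, and let $\mathbb E_t$ denote expectation given the history and $x_t$. By (2) and the lower bound $\mu$ on the class probabilities,
$$a_t\,\mathbb E_t\zeta_t\ge\mu a_t^2,\qquad|\mathbb E_t\zeta_t|\le|a_t|,\qquad\mathbb E_t\zeta_t^2\ge2\mu .$$
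Hoeffding's lemma gives $\mathbb E_te^{-\mu a_t\zeta_t}\le e^{-\mu^2a_t^2/2}$. So $\exp\sum_{l<t}(\mu^2a_l^2/2-\mu a_l\zeta_l)$ is a nonnegative supermartingale. Since $\sum_{l<t}a_l\zeta_l=\langle w_i^*-w_j^*,S_t\rangle$, Ville's inequality shows that, with probability at least $1-1/T$,
$$\sum_{l<t}a_l^2\le C\big(|S_t|+\log T\big)\qquad\text{for all }t.\tag{8}$$

*Step 3: with small drift, $S_t$ cannot stay near zero.* Let $r=T^{1/5}$ and $f(S)=\sqrt{r^2+|S|^2}$. The function $f$ is convex and 1-Lipschitz, and $\nabla^2f\succeq I/(12r)$ on $\{|S|\le2r\}$. Since $|x_t|=1\le r$,
$$f(S_{t+1})-f(S_t)\ge\zeta_t\langle\nabla f(S_t),x_t\rangle+\frac{\zeta_t^2}{24r}\mathbb 1\{|S_t|\le r\}.$$
The right side is at most 2 in absolute value. Its conditional mean is at least $-|a_t|+\frac\mu{12r}\mathbb 1\{|S_t|\le r\}$. By Azuma's inequality and a union bound, with probability at least $1-1/T$, for all $t\le T$,
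$$\frac\mu{12r}\,\#\{l<t:|S_l|\le r\}\le f(S_t)+\sum_{l<t}|a_l|+C\sqrt{T\log T}.$$

Apply this at the last $t\le T$ with $|S_t|\le r$, which exists because $S_1=0$. By (8), Cauchy–Schwarz and $\log T\le5r$, the right side is at most $C\sqrt{Tr}$. Hence $|S_t|\le r$ in at most $Cr^{3/2}\sqrt T=CT^{4/5}$ rounds.

In every other round, (7) gives $|w_{t,i}-w_{t,j}|\ge cr/T=cT^{-4/5}$. A union bound over the pairs $(i,j)$ completes the proof. ∎

*Proof of Theorem 2.* We may assume that $T$ exceeds a large constant. The events of Lemmas 2 and 10 hold together with probability at least $1-C/T$. Work on their intersection.

By Lemma 9(b), each round with $|W_t-W^*|>\gamma/2$ and $\eta(W_t)\ge cT^{-4/5}$ has $\phi_t\ge cT^{-4/5}$. Since $\sum_t\phi_t\le C\log T$, there are at most $CT^{4/5}\log T$ such rounds. Together with Lemma 10, this shows that $|W_t-W^*|\le\gamma/2$ in at least $T/2$ rounds.

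Lemmas 9(a) and 2 now give $\hat G\succeq c_3TI$ for a constant $c_3>0$. Lemma 3 with $\Gamma=c_3TI$ yields $R_T(W^*)\le C/T$. ∎

## 5. Conclusions and Discussions

In well-specified multinomial logistic regression, the standard measures of uncertainty are far from interchangeable. Rules that seek a tie among all classes extract the equivalent of only $Tm^{-2/(K-1)}+\log T$ random labels from $T$ queries. Rules that seek a tie between the top two classes retain the optimal rate. In particular, entropy is a poor choice even for logarithmic loss, and least confidence is a poor choice even for classification error.

Our results have several limits. We treat $d$, $K$ and $B$ as fixed and have not optimized the constants. Random sampling also attains the rate $1/T$ in this model, so any advantage of margin sampling over it lies in those constants. The upper bounds use fresh candidates, and for a single fixed pool we prove only the lower bound. Extending Theorem 2 to a fixed pool, and treating intercepts or misspecified models, remain open.

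## Appendix A. Properties of the Covariate Distribution

*Proof of Lemma 1.* By Assumption 1, it suffices to treat the uniform distribution. This is the law of $y/|y|$ when $y$ is uniform in any ball centered at the origin. Use coordinates in the basis $v_1,\dots,v_d$.

The cone over $A$, intersected with the unit ball, lies in $\prod_j[-h_j,h_j]$. This gives $P_X(A)\le CH$.

For the lower bounds, let
$$Y=\{y:\ |y_j|\le h_j/2\text{ for }j<d,\quad 1/2\le|y_d|\le1\}.$$
This set has volume $H$. Its points satisfy $1/2\le|y|\le\sqrt d$ and $y/|y|\in A$, so $P_X(A)\ge cH$. Since $Y$ is invariant under sign changes of the coordinates, for every $v$,
$$\int_Y\frac{\langle v,y\rangle^2}{|y|^2}\,dy\ge\frac H{12d}\sum_jh_j^2\langle v,v_j\rangle^2 .$$
This proves the matrix inequality. ∎

## Appendix B. Estimates for the Logistic Fit

*Proof of Lemma 2.* We first bound the regret of the fit by the follow-the-leader argument of Hazan et al. (2007). Let
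$$G_t=\lambda I+\mu\sum_{l\le t}x_lx_l^\top,\qquad|U|_t^2=\mathrm{tr}(UG_tU^\top),\qquad\alpha_t=x_t^\top G_t^{-1}x_t .$$
The objective $F_{t+1}$ is 1-strongly convex on $\mathcal W$ with respect to $|\cdot|_t$. With $U=W_t-W_{t+1}$, the optimality of the two fits gives
$$\tfrac12|U|_t^2\le F_{t+1}(W_t)-F_{t+1}(W_{t+1})\le\ell_t(W_t)-\ell_t(W_{t+1})\le\sqrt2\,|Ux_t|\le\sqrt{2\alpha_t}\,|U|_t .$$
Hence $\ell_t(W_t)-\ell_t(W_{t+1})\le4\alpha_t$. Also,
$$\mu\alpha_t=1-\frac{\det G_{t-1}}{\det G_t}\le\log\frac{\det G_t}{\det G_{t-1}} .$$
By induction, $\sum_{t\le T}\ell_t(W_{t+1})\le F_{T+1}(W_{T+1})\le F_{T+1}(W^*)$. Therefore, on every sample path,
$$\sum_{t\le T}\big(\ell_t(W_t)-\ell_t(W^*)\big)\le\frac{\lambda B^2}2+\frac{4d}\mu\log\Big(1+\frac{\mu T}\lambda\Big)\le C\log T.\tag{9}$$

Next, for $z,z'\in V$ of norm at most $B$,
$$\sum_y\sqrt{p_y(z)p_y(z')}=e^{\Lambda((z+z')/2)-\Lambda(z)/2-\Lambda(z')/2}\le e^{-\mu|z-z'|^2/8}\le1-c|z-z'|^2 .$$
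Given the history before round $t$, the variable $\exp(-\frac12[\ell_t(W_t)-\ell_t(W^*)])$ thus has mean at most $e^{-c\phi_t}$. Successive conditioning and (9) give
$$\mathbb E\exp\Big(c\sum_{t\le T}\phi_t\Big)\le T^C .$$
Jensen's inequality yields the bound in expectation. Markov's inequality yields $\sum_t\phi_t\le C\log T$ with probability at least $1-1/T$.

For the matrix inequality, let $E=\frac12\sum_t\Sigma_t-\hat G$, so that $\|E\|\le T$. Since $e^{-u}\le1-u/2$ on $[0,1]$, successive conditioning gives $\mathbb E\exp(v^\top Ev)\le1$ for each unit $v$. Take a $1/T$-net of the sphere with at most $(3T)^d$ points. With probability at least $1-1/T$, we have $v^\top Ev\le(d+1)\log(3T)$ at every net point. Passing to an arbitrary unit vector adds at most 2. ∎

*Proof of Lemma 3.* We first show that $\mathcal R_{W^*}(W)\le C|W-W^*|^2$ for $W\in\mathcal W$. For logarithmic loss, this follows from (1). For zero-one loss, suppose that $W^*$ predicts $i$ and $W$ predicts $j\ne i$ at $x$. Then
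$$0\le\langle w_i^*-w_j^*,x\rangle\le\sqrt2\,|W-W^*| .$$
By (2), the excess loss at $x$ is at most $\sqrt2|W-W^*|$. By Lemma 1 and $|w_i^*-w_j^*|\ge\sqrt2\gamma$, such points have probability at most $C|W-W^*|$.

Now put $\Delta=W_{T+1}-W^*$ and $\Xi=\sum_{t\le T}(e_{y_t}-p(W^*x_t))x_t^\top$. We have $\nabla F_{T+1}(W^*)=\lambda W^*-\Xi$ and $F_{T+1}(W_{T+1})\le F_{T+1}(W^*)$. Strong convexity gives
$$\tfrac\mu2\,\mathrm{tr}(\Delta\hat G\Delta^\top)\le\langle\Xi-\lambda W^*,\Delta\rangle .$$
On the event $\hat G\succeq\Gamma$, Cauchy–Schwarz implies
$$\omega|\Delta|^2\le|\Delta\Gamma^{1/2}|^2\le\frac4{\mu^2}\big|(\Xi-\lambda W^*)\Gamma^{-1/2}\big|^2 .$$
The summands of $\Xi$ are martingale differences, and $\mathbb E|e_y-p|^2\le1$ for $y\sim p$. Hence
$$\mathbb E|\Xi\Gamma^{-1/2}|^2\le\sum_t\mathbb E\,x_t^\top\Gamma^{-1}x_t,\qquad|W^*\Gamma^{-1/2}|^2\le B^2/\omega .$$
On the complementary event, $|\Delta|\le2B$. Combining these bounds proves the lemma. ∎

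## Appendix C. Proof of Proposition 1

By (4) and Lemmas 2 and 4, it suffices to bound $\sum_{t\le T}\mathbb E|W_tx_t|^2$.

*Part (a).* By compactness, there is an $h\in(0,1]$ such that $s(z)<s(z')$ whenever $|z|\le Bh$ and $T^{-1/2}\le|z'|\le B$. As in Lemma 5, each candidate satisfies $|W_tx|\le Bh$ with conditional probability at least $ch^k$. Hence
$$\mathbb E|W_tx_t|^2\le1/T+B^2e^{-cmh^k}.$$
For all sufficiently large $m$, the sum over $t\le T$ is at most 2.

*Part (b).* Put $h=C_0((T+\log N)/N)^{1/k}$, where $C_0\ge1$ is a large constant. We claim that $\sum_t\mathbb E|W_tx_t|^2\le CTh^2+B^2$. This is immediate if $h\ge1$, so suppose $h<1$.

The orthogonal projections of rank $k$ have an $h$-net in operator norm with at most $(CN)^{d^2}$ elements. For each element $\Pi$, the number of pool points with $|\Pi x|\le h$ is binomial. By Lemma 1, its mean is at least $cC_0^k(T+\log N)$. For large $C_0$, Chernoff's bound and a union bound show that all these counts are at least $T$, with probability at least $1-1/T$.

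On this event, every $W\in\mathcal W$ has at least $T$ pool points with $|Wx|\le2Bh$. In each round $t\le T$, one of the points for $W_t$ is still unlabeled, so $|W_tx_t|\le2L^2Bh$. The complementary event contributes at most $B^2$ to the sum. This proves the claim.

If $T\ge\log N$, then $Th^2\le CT(T/N)^{2/k}$. Otherwise, $Th^2\le C(\log N)(\log N/N)^{2/k}\le C$. In both cases, Lemma 4 applies with $J=C\big(T(T/N)^{2/k}+\log T\big)$. ∎
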